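\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{property}{Property}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\newcommand{\bv}{\mathbf{v}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\cpop}{\mathit{cPoP}}
\DeclareMathOperator{\lcm}{lcm}

\begin{document}
\title{Robust Private Information Retrieval on\\ MDS Coded Data by First Fit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tajeddine and El Rouayheb showed that a file stored with any linear $(n,k)$ MDS code on non-colluding nodes can be retrieved privately at relative download cost $(n-i)/(n-i-k)$ when a fixed but unknown set of $i<n-k$ nodes is unresponsive. We give a short, self-contained proof, with the same field and file subdivision. One first-fit rule generates both layers of queries, and the file is decoded by back substitution.
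\end{abstract}

\section{Introduction}

Suppose that a user needs one of $m$ files held by a distributed storage system (DSS), and that no node should learn which one. Private information retrieval (PIR) \cite{chor} makes this possible without downloading everything. Its cost is measured here by the \emph{communication price of privacy} ($\cpop$), the number of downloaded symbols per symbol of the file.

Some nodes may never answer, and planning for the worst case is wasteful when few of them fail. Tajeddine and El Rouayheb \cite{robust} proved that on MDS coded data, without collusion, two layers of queries reach the asymptotically optimal cost for the number of nodes that actually respond. We give a simpler proof of their theorem. The idea is to treat the random masks as additional stripes of the wanted file. We illustrate it on the DSS that opens \cite{robust}.

\begin{example}\label{ex:1}
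Four nodes store the vectors $W_1=A$, $W_2=B$, $W_3=A+B$ and $W_4=A+2B$, where $A$ and $B$ list the first and second halves of the $m$ files. This is a $(4,2)$ MDS code over $GF(3)$. Let $\bv_1$ be the unit vector that selects the wanted file, and let $\bv_2,\bv_3$ be independent uniform masks. Each $\bv_s$ defines a codeword $\bc_s=(\bv_s^TW_1,\dots,\bv_s^TW_4)$, which is determined by any two of its coordinates. The user wants $\bc_1$.

The queries are in Table~\ref{tab:1}. If all nodes answer Layer~1, the user gets $\bc_2$ from nodes $3,4$, and then $\bc_1$ from nodes $1,2$, so $\cpop=4/2$. If node $3$ is silent, Layer~2 gives $\bc_3$ from nodes $2,4$. The user then gets $\bc_2$ from nodes $1,4$, and $\bc_1$ from nodes $1,2$, so $\cpop=6/2$. In both cases every vector, random or not, is requested from exactly two responsive nodes, and the codewords are decoded from last to first.
\end{example}

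\begin{table}[t]
\centering
\caption{Queries in Example~\ref{ex:1}. The symbol $\varnothing$ marks the silent node.}
\label{tab:1}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{|c|c|cccc|}
\hline
Node & Layer 1 & \multicolumn{4}{c|}{Layer 2 (at most one column is used)}\\\hline
1 & $\bv_2+\bv_1$ & $\varnothing$ & $\bv_3$ & $\bv_3+\bv_2$ & $\bv_3+\bv_2$\\
2 & $\bv_2+\bv_1$ & $\bv_3$ & $\varnothing$ & $\bv_3$ & $\bv_3$\\
3 & $\bv_2$ & $\bv_3+\bv_1$ & $\bv_3+\bv_1$ & $\varnothing$ & $\bv_3$\\
4 & $\bv_2$ & $\bv_3$ & $\bv_3$ & $\bv_3$ & $\varnothing$\\\hline
\end{tabular}
\end{table}

\noindent{\em Related work:}
Robust PIR on replicated data was studied by Beimel and Stahl \cite{beimel}. For MDS coded data with all nodes responsive, schemes with $\cpop=n/(n-k)$ appear in \cite{base,freij}, and Banawan and Ulukus \cite{banawan} determined the optimal cost.

The closest work is \cite{robust}, which to our knowledge contains the only earlier proof for an arbitrary given MDS code over its own field. Its first layer is the scheme of \cite{base}, built from groups of nodes and cyclic shifts, whose correctness is quoted. Its second layer is a separate procedure that replaces the lost responses, with one case for stripes and another for masks. We keep the parameters and the form of the queries of \cite{robust}, and its idea of requesting an old mask under a new one.

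Hiding old masks under new ones and decoding backwards also underlie Staircase-PIR, due to Bitar and El Rouayheb \cite{staircase}. That scheme allows collusion, but assumes replicated data and $q>n$. Zhu and Tang \cite{zhu} handle coded data, collusion and stragglers that change over time. They design the storage code together with an array of queries, and in our setting their implementation takes $q\ge n+\max\{k,n-k\}$.

\noindent{\em Contributions:}
We replace both layers of \cite{robust} by one instruction, the first-fit rule familiar from greedy coloring: \emph{ask each node for the first vector that it has not been asked for and that fewer than $k$ active nodes have been asked for.} The conditions that this rule maintains are all upper bounds, so they remain true when nodes drop out, and the user simply continues. A single count at the end shows that the file can be decoded. The proof uses no earlier PIR scheme, no grouping or shifting of nodes, and no analysis of the lost responses. Section~\ref{sec:original} shows that the same argument also covers the particular queries of \cite{robust}.

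\section{System Model and Main Result}

The setting is that of \cite{robust}.

\noindent{\em DSS:}
There are $m$ files $X_1,\dots,X_m$, each cut into $\alpha$ stripes of $k$ symbols from $GF(q^\ell)$. Every stripe is encoded with the same given linear $(n,k)$ MDS code over $GF(q)$. Node $j$ stores the vector $W_j\in GF(q^\ell)^{m\alpha}$ of the $j$th coordinates of all encoded stripes. For any $\bv\in GF(q)^{m\alpha}$, the word $(\bv^TW_1,\dots,\bv^TW_n)$ is a linear combination of encoded stripes. It is therefore a codeword, and any $k$ of its coordinates determine it.

\noindent{\em PIR:}
The user wants $X_f$, where $f$ is uniform on $\{1,\dots,m\}$. In a linear scheme over $GF(q)$, a \emph{subquery} sends one vector of $GF(q)^{m\alpha}$ to each contacted node $j$, which returns its inner product with $W_j$. Unresponsive nodes return nothing. They form a fixed set, initially unknown to the user, that does not depend on $f$ or on the queries. The nodes do not collude. \emph{Perfect privacy} means that for every $j$, the matrix $Q_j$ of all vectors sent to node $j$ is independent of $f$.

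\begin{definition}[\cite{robust}]
A PIR scheme is \emph{universal $\nu$-robust} if, for every set of $i\le\nu$ unresponsive nodes, it retrieves $X_f$ with perfect privacy and
\begin{equation}\label{eq:cost}
\cpop=\frac{n_i}{n_i-k},\qquad\text{where } n_i=n-i.
\end{equation}
\end{definition}

As in \cite{robust}, this cost is called optimal in an asymptotic sense. For $m$ independent uniform files on $n_i$ non-colluding nodes with an $(n_i,k)$ MDS code, the least cost is $\sum_{h=0}^{m-1}(k/n_i)^h$ \cite[Theorem~1]{banawan}, which tends to \eqref{eq:cost} as $m\to\infty$. This fact explains the definition and is not used below.

For $0\le\nu\le n-k-1$, we take the same number of stripes $\alpha$ and the same numbers of subqueries $d_i$ as \cite{robust}:
\begin{equation}\label{eq:par}
k\alpha=\lcm(k,n_0-k,\dots,n_\nu-k),\quad d_i=\frac{k\alpha}{n_i-k}.
\end{equation}
These are integers, and $d_0<d_1<\dots<d_\nu$.

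\begin{theorem}\label{th:main}
Let a DSS store its files on $n$ non-colluding nodes with any linear $(n,k)$ MDS code over $GF(q)$, and let $0\le\nu\le n-k-1$. With the parameters \eqref{eq:par}, the two-layer linear scheme over $GF(q)$ of Section~\ref{sec:scheme} is universal $\nu$-robust. So is the scheme of \cite{robust}, as recalled in Section~\ref{sec:original}.
\end{theorem}

\section{Robust PIR Scheme Description}\label{sec:scheme}

Let $\bv_1,\dots,\bv_\alpha$ be the unit vectors that select the stripes of $X_f$. Continue this list with \emph{masks} $\bv_{\alpha+1},\bv_{\alpha+2},\dots$, drawn uniformly from $GF(q)^{m\alpha}$, independently of each other, of $f$ and of the files. In subquery $t$, each contacted node is given a positive integer \emph{label} $s$, which the user keeps to itself, and the node is sent
\begin{equation}\label{eq:query}
\begin{cases}
\bv_{\alpha+t}+\bv_s & \text{if } s\ne\alpha+t,\\
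\bv_{\alpha+t} & \text{if } s=\alpha+t.
\end{cases}
\end{equation}
A node \emph{holds} all the labels it has been given so far. It is \emph{active} until the user finds it unresponsive. A label is \emph{full} if $k$ active nodes hold it.

\smallskip
\noindent{\bf First-fit rule.} \emph{In each subquery, go through the active nodes in order, and give each one the smallest label that it does not hold and that is not full.}
\smallskip

{\bf Layer 1} consists of subqueries $1,\dots,d_0$, with all $n$ nodes active.

{\bf Layer 2} consists of subqueries $d_0+1,\dots,d_i$, with only the $n_i$ nodes that answered Layer~1 active. It is empty if $i=0$.

\smallskip
The labels depend only on $n$, $k$ and the set of active nodes in each subquery. Hence all subqueries of a layer can be sent at once.

\subsection{Example on Scheme Construction}

\begin{example}\label{ex:2}
Take $(n,k)=(5,2)$ and $\nu=2$, as in the second example of \cite{robust}. Then $\alpha=3$ and $(d_0,d_1,d_2)=(2,3,6)$. Table~\ref{tab:2} lists the labels. In Layer~1 the rule deals $1,1,2,2,3,3,\dots$ cyclically to the nodes, a layout also used for the undesired symbols in \cite{banawan}.

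Suppose that nodes $1$ and $3$ are silent, so that labels $1,\dots,4$ are no longer full. In subquery $3$, nodes $2,4,5$ get labels $2,1,4$, and are sent $\bv_6+\bv_2$, $\bv_6+\bv_1$ and $\bv_6+\bv_4$. After subquery $6$, each of the labels $1,\dots,9$ is held by two responsive nodes. The user has downloaded $18$ symbols for a file of $6$, so $\cpop=3$.
\end{example}

\begin{table}[t]
\centering
\caption{First-fit labels in Example~\ref{ex:2}.}
\label{tab:2}
\begin{tabular}{|c|cc|c|cccc|}
\hline
 & \multicolumn{2}{c|}{Layer 1} & Layer 2, & \multicolumn{4}{c|}{Layer 2,}\\
 & & & $1$ silent & \multicolumn{4}{c|}{$1$ and $3$ silent}\\\hline
Subquery & 1 & 2 & 3 & 3 & 4 & 5 & 6\\
Mask & $\bv_4$ & $\bv_5$ & $\bv_6$ & $\bv_6$ & $\bv_7$ & $\bv_8$ & $\bv_9$\\\hline
Node 1 & 1 & 3 & $\varnothing$ & $\varnothing$ & $\varnothing$ & $\varnothing$ & $\varnothing$\\
Node 2 & 1 & 4 & 3 & 2 & 3 & 7 & 8\\
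Node 3 & 2 & 4 & 1 & $\varnothing$ & $\varnothing$ & $\varnothing$ & $\varnothing$\\
Node 4 & 2 & 5 & 6 & 1 & 6 & 7 & 9\\
Node 5 & 3 & 5 & 6 & 4 & 6 & 8 & 9\\\hline
\end{tabular}
\end{table}

\section{Proof of Theorem~\ref{th:main}}

Fix a set of $i\le\nu$ unresponsive nodes. We need one property of the labels.

\begin{property}\label{prop}
(a) No node is given the same label twice. (b) No label is held by more than $k$ active nodes. (c) Every label given in subquery $t$ is at most $\alpha+t$.
\end{property}

\begin{IEEEproof}
The rule enforces (a) and (b), and dropping nodes preserves them. Suppose that (c) first fails at the turn of node $j$ in subquery $t$, with $N$ nodes active.

Label $\alpha+t$ was not given in any earlier subquery. So node $j$ skipped it because $k$ nodes had already taken it in this one. These $k$ nodes skipped every $s<\alpha+t$. Hence either $s$ was already full at the turn of one of them, or all $k$ of them hold $s$. In both cases $s$ is full now.

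Thus labels $1,\dots,\alpha+t$ are all full, although the active nodes have had fewer than $Nt$ turns. This gives $k(\alpha+t)<Nt$, that is, $t>k\alpha/(N-k)$. But by \eqref{eq:par}, the current layer ends with subquery $k\alpha/(N-k)$, a contradiction.
\end{IEEEproof}

\subsection{Decodability, Privacy and Optimality}\label{sec:dpo}

\noindent{\em Decodability:}
By \eqref{eq:par}, the number of responses is
\[
n_id_i=k(\alpha+d_i).
\]
By Property~\ref{prop}, their labels lie in $\{1,\dots,\alpha+d_i\}$, and each label occurs at most $k$ times, at distinct nodes. So each of these labels occurs at exactly $k$ responsive nodes.

Let $\bc_s$ be the codeword with coordinates $\bc_s(j)=\bv_s^TW_j$. The user recovers $\bc_s$ for $s=\alpha+d_i,\dots,1$, in this order. By \eqref{eq:query} and (c), a responsive node $j$ that got label $s$ in subquery $t$ returned either $\bc_s(j)$, or $\bc_s(j)+\bc_{\alpha+t}(j)$ with $\alpha+t>s$. In the second case $\bc_{\alpha+t}$ is already known. The user thus has $k$ coordinates of $\bc_s$, which determine it. The codewords $\bc_1,\dots,\bc_\alpha$ are the encoded stripes of $X_f$.

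\smallskip
\noindent{\em Privacy:}
Condition on $f$ and on the masks of subqueries $1,\dots,t-1$. This fixes all earlier queries. By (c), the vector sent to node $j$ in subquery $t$ is the fresh mask $\bv_{\alpha+t}$ plus a fixed vector, so it is uniform. Hence, whatever $f$ is, $Q_j$ is a uniform matrix with $d_i$ rows, or with $d_0$ rows if node $j$ is unresponsive.

\smallskip
\noindent{\em Optimality:}
The user downloads $n_id_i$ symbols for a file of $k\alpha=(n_i-k)d_i$ symbols, which gives \eqref{eq:cost}. The scheme of Section~\ref{sec:scheme} is therefore universal $\nu$-robust. \hfill$\blacksquare$

\subsection{The Original Queries}\label{sec:original}

Section~\ref{sec:dpo} applies to any labels that are chosen independently of the masks and satisfy Property~\ref{prop}. The queries of \cite{robust} have the form \eqref{eq:query}, so it is enough to read off their labels.

Layer~1 of \cite{robust} repeats the following pattern of \cite{base} on disjoint sets of stripes. Write $n-k=\beta k+r$ with $0\le r<k$. During $k$ subqueries, $r$ stripes rotate once around the first $k$ nodes, and each of $\beta$ further groups of $k$ nodes is asked for one new stripe per subquery. The remaining $k$ nodes of each subquery receive the bare mask. So each label in $\{1,\dots,\alpha+d_0\}$ goes once to each of $k$ nodes, and Property~\ref{prop} holds.\footnote{In \cite{robust}, the numbers of stripes and subqueries in the pattern are divided by $\gcd(k,n-k)$. A pattern of this reduced size is written out for all parameters in \cite[Section~4.1]{freij}. We use only that each stripe and each bare mask goes once to each of $k$ nodes, so either version may be taken.}

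Layer~2 of \cite{robust} splits the labels of the $id_0=(d_i-d_0)(n_i-k)$ lost responses into batches of size $n_i-k$. Each new subquery gives the labels of one batch to distinct active nodes, each to a node that does not hold it, and sends the bare mask to the other $k$ nodes. The labels can be placed one at a time: at most $k-1$ active nodes hold the label being placed, and at most $n_i-k-1$ have been used in this subquery, so a node is available. An old label is reissued only to replace a lost copy, so Property~\ref{prop} still holds. This proves the last sentence of Theorem~\ref{th:main}. \hfill$\blacksquare$

\section{Conclusion}

For non-colluding nodes and a fixed set of fewer than $n-k$ unresponsive nodes, universal robust PIR on any linear MDS code follows from one greedy rule and one count. Each subquery brings $n_i$ responses and one more codeword to decode, at a price of $k$ responses, and first fit wastes none of them. The argument does not address colluding nodes or queries that are all fixed in advance, which are treated for particular storage codes in \cite{staircase,zhu}.

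\end{document}
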